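# Finite temperature free fermions, complex power-law band matrices of bandwidth $N^{2/3}$, and the Kardar-Parisi-Zhang equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dean, Le Doussal, Majumdar and Schehr found that the edge of $N$ harmonically trapped free fermions, at a temperature of order $N^{1/3}$, is governed by the kernel that solves the Kardar-Parisi-Zhang (KPZ) equation at finite time. We prove that this limit does not need the free fermion structure. It holds for the largest eigenvalues of $N\times N$ Hermitian matrices with independent sub-Gaussian entries and uniform off-diagonal phases, under two further conditions. The variance profile must obey a heat kernel bound and a local limit theorem towards the Cauchy process on the circle, on the time scale $N^{1/3}$. The row sums, corrected by the fourth cumulants, must be constant in a precise asymptotic sense. The trapped fermions are a special case. Another is the complex periodic power-law band matrix with inverse-square variances and bandwidth $B$ of order $N^{2/3}$, for which the KPZ time is $t=\lim(2\pi B)^3/N^2$.

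---

Trapped Fermi gases and random matrices have closely related edge statistics. Consider $N$ non-interacting spinless fermions in the potential $x^2/2$, with $\hbar=m=1$, in the canonical ensemble at temperature $T$. At $T=0$ their positions are the eigenvalues of the Gaussian Unitary Ensemble (GUE), whose edge converges to the Airy point process [1]. Dean, Le Doussal, Majumdar and Schehr [2] found that for $T=N^{1/3}/b$ the rescaled positions $\sqrt2N^{1/6}(x_i-\sqrt{2N})$ tend to the determinantal process with kernel

$$K_b(s,s')=\int_{-\infty}^{\infty}\frac{{\rm Ai}(s+u)\,{\rm Ai}(s'+u)}{1+e^{-bu}}\,du .\tag{1}$$

Johansson had obtained this process in the grand canonical ensemble [3]. We write $K_\infty$ for the Airy kernel.

It was also observed in [2] that the law $F_b(s)=\det(I-K_b)_{L^2(s,\infty)}$ of the last point appears in a growth problem. Let $h$ solve the KPZ equation $\partial_th=\partial_x^2h+(\partial_xh)^2+\sqrt2\,\dot W$, with space-time white noise $\dot W$ and $e^{h(x,0)}=\delta(x)$. Then [4]

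$$\mathbb E\exp\left(-e^{h(0,t)+t/12-t^{1/3}s}\right)=F_b(s),\qquad t=b^3 .\tag{2}$$

Liechty and Wang proved rigorously that the rightmost fermion converges to $F_b$ in the canonical ensemble [5]. The kernel (1) was later found for other traps [6] and for periodic Schur measures, which are linked to solvable KPZ models [7]. These derivations all start from an exact free fermion structure.

A wider setting is suggested by the matrix model of Moshe, Neuberger and Shapiro (MNS) [8]. Let

$$P_q(\theta)=\frac{1-q^2}{|1-qe^{i\theta}|^2}=\sum_{m\in\mathbb Z}q^{|m|}e^{im\theta},$$

and take $q=e^{-1/T}$. Draw angles $\theta_1,\dots,\theta_N$, and then a complex Hermitian matrix $H$ with independent centred Gaussian entries, according to

$$p(\theta)\propto\prod_{x<y}|e^{i\theta_x}-e^{i\theta_y}|^2P_q(\theta_x-\theta_y),\qquad \mathbb E\big(|H_{xy}|^2\,\big|\,\theta\big)=\frac{P_q(\theta_x-\theta_y)}N .\tag{3}$$

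The fermion positions are then distributed as the eigenvalues of $\sqrt{N/2}\,H$.

With equally spaced angles, $H$ is instead the critical power-law random band matrix, a standard model of the Anderson transition [9]. The two models have been argued to share their bulk statistics at large bandwidth [10]. However, the exact solution of (3) uses both the Gaussian entries and the average over the angles.

Johansson asked how the edge of a band matrix passes from Gumbel to Tracy-Widom statistics [3, Remark 1.13]. Sodin located the transition for bands with a sharp cutoff [11]. Liu and Zou proved Tracy-Widom limits for general profiles that mix fast enough, and described critical limits by series of diagrams [12–14]. Their critical limit theorem for $\alpha$-stable profiles assumes $\alpha>1$ [14, Theorem 1.4], whereas (3) has $\alpha=1$. For $\alpha=1$ and bandwidth $N^{2/3}$, hypothesis (1.10) of their comparison theorem fails by a logarithm, and their hypothesis (1.11) for non-Gaussian entries also fails. Here we treat this case and identify the limit as (1).

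*Summary of results.* Put $n=N^{1/3}$. Let $H$ be an $N\times N$ Hermitian matrix with independent centred entries $H_{xy}$, $x\le y$. Denote its variances by $S_{xy}=\mathbb E|H_{xy}|^2$ and its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$. Fix $b\in(0,\infty]$ and $C_0,\epsilon>0$, and assume the following as $N\to\infty$ along any sequence.

**(A)** For $x\ne y$ the law of $H_{xy}$ is invariant under rotations of $\mathbb C$. For all $x,y$ and integers $r\ge1$, $\mathbb E|H_{xy}|^{2r}\le r!\,(C_0S_{xy})^r$.

**(B)** There is a symmetric stochastic matrix $Q$ with $|S_{xy}-Q_{xy}|\le n^{-1-\epsilon}Q_{xy}$ and

$$N(Q^\ell)_{xy}\le C_0\Big(1+\frac n\ell\Big)\quad(\ell\ge1),\qquad N(Q^\ell)_{xy}-P_{e^{-b\ell/n}}\Big(\frac{2\pi(x-y)}N\Big)\to0 .\tag{4}$$

For each $K$, the limit is uniform in $x,y$ and $n/K\le\ell\le Kn$.

**(C)** Let $\kappa_x=\sum_{y\ne x}(\mathbb E|H_{xy}|^4-2S_{xy}^2)$. There are a number $\lambda_+=\lambda_+(N)$ and a real vector $\phi$, with $|\phi_x|\le n^{-1-\epsilon}$, such that uniformly in $x$

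$$1+\kappa_x+\sum_yS_{xy}(1+\phi_y)-\phi_x=\lambda_++o(n^{-2}).\tag{5}$$

If $S$ is stochastic and $\kappa_x=\kappa$ does not depend on $x$, then (C) holds with $\phi=0$ and $\lambda_+=2+\kappa$.

**Theorem.** *Under (A)–(C), for every fixed $j$, the vector $\big(N^{2/3}(\lambda_i-\lambda_+)\big)_{i\le j}$ converges in law to the $j$ largest points of the determinantal process with kernel $K_b$. In particular, for $b<\infty$ and $t=b^3$,*

$$\Pr\big(\lambda_1\le\lambda_++sN^{-2/3}\big)\longrightarrow \mathbb E\exp\left(-e^{h(0,t)+t/12-t^{1/3}s}\right).\tag{6}$$

The first consequence contains the edge result of [2], and shows that the average over the angles is not needed for it.

**Corollary 1.** *In the model (3), let $T>0$ and $N^{1/3}/T\to b\in(0,\infty]$. There are sets of angles, of probability tending to one, on which the conclusion of the Theorem holds conditionally on the angles and uniformly in them, with $\lambda_+=2$.*

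The second concerns the periodic power-law ensemble

$$H_{xy}=\sqrt{S_{xy}}\,\xi_{xy},\qquad S_{xy}=\frac{c_N}{1+r_{xy}^2/B^2},\qquad r_{xy}=\frac N\pi\Big|\sin\frac{\pi(x-y)}N\Big|,\tag{7}$$

where $c_N$ makes $S$ stochastic. The $\xi_{xy}$, $x\le y$, are independent, centred, sub-Gaussian and of unit variance. Off the diagonal they are copies of a fixed rotation invariant variable $\xi$. On the diagonal they are copies of a fixed real variable.

**Corollary 2.** *If $2\pi B/N^{2/3}\to b\in(0,\infty]$, the Theorem applies to (7), and*

$$\Pr\big(N^{2/3}(\lambda_1-2)\le s\big)\longrightarrow F_b\Big(s-\frac{\mathbb E|\xi|^4-2}{b}\Big).\tag{8}$$

*For $b<\infty$, the Theorem also applies, with the same $b$, when $S$ is replaced by a symmetric, translation invariant, stochastic $S'$ with the following properties: $c\le S'_{xy}/S_{xy}\le C$ for constants $c,C>0$, and $S'_{xy}/S_{xy}\to1$ uniformly on $r_{xy}\ge\delta N$ for every $\delta>0$.*

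Within this class, the amplitude of the $1/r^2$ tail fixes the KPZ time. The core of the profile and the law of the entries only shift the edge. A shift of this form was found for unimodular entries in [12], and the case $b=\infty$ overlaps with [13]. The main new statement is the case $b<\infty$.

*Power-law band matrices.* We first deduce Corollary 2 from the Theorem. Conditions (A) and (C) are immediate. Define $q$ by $(1-q)/\sqrt q=2\pi B/N$, so that $-n\log q\to b$. Then $S_{xy}$ is proportional to $P_q(2\pi(x-y)/N)$, and the eigenvalues of $S$ are

$$\hat S(m)=\frac{q^{|m|}+q^{N-|m|}}{1+q^N},\qquad |m|\le N/2 .$$

Since $\log\hat S$ is convex in $|m|$, its values at $0$ and $N/2$ give $0\le\hat S(m)\le q^{|m|/2}$ for large $N$. Both parts of (4), with $Q=S$, now follow from

$$N(S^\ell)_{xy}=\sum_m\hat S(m)^\ell e^{2\pi im(x-y)/N}$$

and dominated convergence. Parseval's identity gives $n^2\sum_{y\ne x}S_{xy}^2\to1/b$, which yields (8).

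For $S'$, the lower bound on $S'/S$ gives $1\pm\hat S'(m)\ge c(1\pm\hat S(m))$. Hence $|\hat S'(m)|\le1-c'\min(1,|m|/n)$. The upper bound gives $S'_{xy}\le Cn^{-2}$ and $\sum_m\hat S'(m)^2\le Cn$. So for $\ell\ge2$ the modes $|m|>n$ contribute at most $Cn(1-c')^{\ell-2}$. For fixed $m$, the quantity $nNS_{xy}[1-\cos(2\pi m(x-y)/N)]$ is bounded, so the tail condition gives $n(1-\hat S'(m))\to b|m|$. Then (4) follows as before.

*Traces and higher order correlations.* The Theorem and Corollary 1 are proved in full in the Supplementary Material. We use high moments and their reduction to diagrams, following Soshnikov, Okounkov, Feldheim and Sodin [15] and Refs. [11–14]. Three points need a different treatment here.

First, the row sums of $|H_{xy}|^2$ fluctuate on the scale $N^{-1/3}$, far above the edge scale. We therefore condition on the moduli and sum all backtracking exactly, using a form of Anantharaman's identity on the universal cover [16]. The resulting Green's functions are bounded by explicit sub- and supersolutions.

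Second, the Green's function of the Cauchy walk has a logarithmic singularity. We control it in $\ell^2$ and $\ell^3$, which is enough because the leading diagrams have no loops and degrees at most three.

Third, the process (1) has an exponential right tail, and

$$\int e^{\tau s}K_b(s,s)\,ds=\frac{e^{\tau^3/12}}{\sqrt{4\pi\tau}}\,\frac{\pi/b}{\sin(\pi\tau/b)},\qquad 0<\tau<b,$$

has a pole at $\tau=b$. Accordingly, we sum the diagrams only for powers of the matrix up to a small multiple of $N^{2/3}$. This still determines the limit and shows that it depends on $b$ alone. We then identify it from the fermions.

To conclude, the edge law of [2] is universal in the class (A)–(C), of which the trapped Fermi gas is a solvable member. We have not treated real symmetric entries, or bandwidths $B\ll N^{2/3}$, for which a Gumbel limit is natural to expect.

---

# Supplementary Material

Throughout, $N$ is large and, without loss of generality, $\epsilon\le1/4$. By (B), $Q_{xy}\le Cn^{-2}$ and $\sum_yQ_{xy}^2\le Cn^{-2}$. By (C), $\lambda_+\to2$.

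## I. Green's functions on the covering tree

Set $A_{xy}=|H_{xy}|^2$ for $x\neq y$ and $A_{xx}=0$. Define

$$X=A-\mathbb EA,\qquad d_x=H_{xx},\qquad \rho_x=\sum_yX_{xy},\qquad u=d+\rho .$$

Give a step $x\to y$ the weight $(H+I)_{xy}$. Lift walks to the universal cover of the complete graph, which is a tree; a step $x\to x$ stays in place. Let $c_j(x,y)$ be the total weight of closed $j$-step walks on the tree that start at a given lift of $y$ and avoid the adjacent lift of $x$. For $x=y$ there is no restriction. Put

$$\zeta_{xy}(z)=\sum_{j\ge0}c_j(x,y)(z+1)^{-j-1}.$$

The coefficients depend only on $A$ and $d$. They are nonnegative when all $|d_x|\le1$.

**Lemma 1.** *There is an event $\Omega$, determined by $A$ and $d$, with $\Pr(\Omega)\to1$, on which $|d_x|,|\rho_x|\le n^{-1/2}$ and the following hold uniformly. For fixed $s>0$ and $z=\lambda_++(s+o(1))n^{-2}$,*

$$\log\zeta_{xy}(z)=u_y-(\sqrt s+o(1))/n .\tag{S1}$$

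*For $1/n\le r\le1$ and $z\ge\lambda_++2r^2$,*

$$\zeta_{xy}(z)\le e^{u_y-r/2}.\tag{S2}$$

The proof occupies the rest of this section.

### Fluctuation estimates

Write $Y\prec a$ if $\Pr(|Y|>n^\delta a)\le n^{-D}$ for all $\delta,D>0$ and large $N$, uniformly in all indices. We use Whittle's inequalities [17]. If $\mathbf y$ has independent centred real components, with uniformly bounded moments of each order, then for a deterministic vector $c$ and matrix $V$,

$$\|c\cdot\mathbf y\|_{L^p}\le C_p\|c\|_2,\qquad \|\mathbf y\cdot V\mathbf y-\mathbb E\,\mathbf y\cdot V\mathbf y\|_{L^p}\le C_p\|V\|_{\rm HS}.$$

Let $\mathbf y$ consist of the variables $nd_x$ and $X_{xy}/Q_{xy}$, for $x<y$ with $Q_{xy}>0$. Then $u=U\mathbf y$, where $UU^T$ has nonnegative entries and row sums at most $Cn^{-2}$. Thus $\|U\|\le C/n$. For deterministic $c$, and for any random vector of the form $p=V\mathbf y$, we get

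$$c\cdot u\prec\|c\|_2/n,\qquad p\cdot u-\mathbb E\,p\cdot u\prec\|V\|_{\rm HS}/n .\tag{S3}$$

The same bounds hold with $\rho$ in place of $u$.

Let $G=\sum_{\ell\ge1}(1+1/n)^{-\ell}Q^\ell$, so that $(Q-I)G=G/n-Q$. By (4),

$$\sum_wG_{yw}^2\le\frac{C_0}N\sum_{j\ge1}(j+n)(1+1/n)^{-j}\le \frac Cn .$$

Consequently

$$u,\rho\prec n^{-1},\quad Qu,Q\rho,Xu,X\rho\prec n^{-2},\quad Gu\prec n^{-3/2},\quad XGu\prec n^{-5/2},\quad X\phi\prec n^{-2-\epsilon}.\tag{S4}$$

The linear terms are immediate. For $(Xu)_y$ and $(X\rho)_y$, take $p_w=X_{yw}$, for which $\|V\|_{\rm HS}^2\le Cn^{-2}$. The mean is $\sum_w{\rm Var}A_{yw}=O(n^{-2})$. For $(XGu)_y$, take $p_w=(XG)_{yw}$, for which $\|V\|_{\rm HS}^2\le Cn^{-3}$. The mean is $\sum_w(G_{ww}+G_{wy}){\rm Var}A_{yw}=O(n^{-5/2})$.

Next define

$$f_y=(Xu)_y+u_y^2-\sum_wA_{yw}^2-S_{yy}-\kappa_y .$$

Then $f\prec n^{-2}$. Since $\mathbb Eu_y^2=S_{yy}+\sum_w{\rm Var}A_{yw}$, the definition of $\kappa_y$ gives $\mathbb Ef_y=0$.

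Moreover $Qf\prec n^{-3}$. For the first two terms of $f$, apply (S3) with $p_w=(QX)_{yw}$ and with $p_w=Q_{yw}u_w$. In both cases $\|V\|_{\rm HS}^2\le Cn^{-4}$. The third term is a sum of independent variables, whose fluctuation is $\prec(\sum_wQ_{yw}^4)^{1/2}\le Cn^{-3}$.

For $x\ne y$, the entry $(A^2)_{xy}$ is also a sum of independent variables, with fluctuation $\prec(\sum_wQ_{xw}^2Q_{wy}^2)^{1/2}$. By Cauchy-Schwarz, these bounds sum over $y$ to at most $C\sqrt N\,n^{-2}=Cn^{-1/2}$. The diagonal entries of $A^2$ and $Q^2$ are $\prec n^{-2}$, and the rows of $\mathbb EA-Q$ have $\ell^1$ norm $O(n^{-1-\epsilon})$. Hence $\sum_y|(A^2-Q^2)_{xy}|\prec n^{-1/2}$, and

$$A^2f\prec n^{-5/2}.\tag{S5}$$

### Approximate solutions

For a positive array $\eta$, let

$$\mathcal F_{xy}(\eta)=\frac1{\eta_{xy}}+d_y+\sum_{w\ne x}A_{yw}\eta_{yw}.$$

We choose

$$\eta_{xy}=1+u_y+v_y-A_{xy},\qquad v=\phi+Gu+f+Af\prec n^{-1-\epsilon}.$$

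Write $\simeq$ for equality up to an error $\prec n^{-2-\epsilon}$. We have

$$1/\eta_{xy}\simeq1-u_y-v_y+A_{xy}+u_y^2,\qquad Au\simeq Qu+Xu,\qquad \sum_wA_{yw}=\sum_wS_{yw}-S_{yy}+\rho_y .$$

These give

$$\mathcal F_{xy}(\eta)\simeq1+\kappa_y+\sum_wS_{yw}+\big(f+Qu+(A-I)v\big)_y .$$

By (S4) and (S5),

$$(A-I)\phi\simeq(S-I)\phi,\qquad (A-I)Gu\simeq-Qu,\qquad (A-I)(f+Af)\simeq-f .$$

Therefore

$$\mathcal F_{xy}(\eta)\simeq1+\kappa_y+\sum_wS_{yw}(1+\phi_w)-\phi_y .\tag{S6}$$

Put $\psi=1+\rho$. Up to an error $\prec n^{-1-\epsilon}$, we have $\psi_w\eta_{yw}^2=1+\rho_w+2u_w$. So (S4) also gives

$$\psi_y-\sum_{w\ne x}A_{yw}\psi_w\eta_{yw}^2\prec n^{-1-\epsilon},\qquad \eta_{xy}-e^{u_y}\prec n^{-1-\epsilon}.\tag{S7}$$

Let $\Omega$ be the event on which, for all $x,y$, we have $|d_x|,|\rho_x|\le n^{-1/2}$, the error in (S6) is at most $n^{-2-\epsilon/2}$, and both quantities in (S7) are at most $n^{-1-\epsilon/2}$ in absolute value. Then $\Pr(\Omega)\to1$. We work on $\Omega$ from now on.

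For $r\ge0$, define $\eta^r$ by $1/\eta^r_{xy}=1/\eta_{xy}+r\psi_y$. Equivalently,

$$\eta^r_{xy}=\eta_{xy}-r\psi_y\eta_{xy}^2+\frac{r^2\psi_y^2\eta_{xy}^3}{1+r\psi_y\eta_{xy}} .$$

Let $J(r)=r^2/(1+r)$, and note that $r/n\le n^{-2}+J(r)$. From (5), (S6) and (S7) we obtain, uniformly in $r\ge0$,

$$\mathcal F_{xy}(\eta^r)=\lambda_++J(r)+o(1)\big(n^{-2}+J(r)\big).\tag{S8}$$

### Comparison

Splitting a walk at its returns to the starting point gives

$$\zeta_{xy}=\sum_{i\ge0}(z+1)^{-i-1}\Big(1+d_y+\sum_{w\ne x}A_{yw}\zeta_{yw}\Big)^i .$$

Suppose that $\mathcal F_{xy}(\eta^r)\le z$ for all $x,y$. Induction on the maximal depth of the walks then gives $\zeta(z)\le\eta^r$. In particular the series converge, and $\mathcal F_{xy}(\zeta(z))=z$.

Conversely, suppose that $\zeta(z)$ is finite and that $\mathcal F_{xy}(\eta^{r'})>z$ for all $x,y$ and all $r'\ge r$. We claim that $\zeta(z)\ge\eta^r$. The array $\eta^{r'}$ decreases continuously to zero as $r'\to\infty$. If the claim failed, there would be $r'>r$ with $\eta^{r'}\le\zeta$ and equality at some $(x,y)$. This gives the contradiction $z=\mathcal F_{xy}(\zeta)\ge\mathcal F_{xy}(\eta^{r'})>z$.

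Finally, $\log\eta^r_{xy}=u_y+o(1/n)-\log(1+r+o(r))$. By (S8), the upper comparison gives (S2). For (S1), use the upper comparison with $r=\sqrt{s'}/n$ and the lower one with $r=\sqrt{s''}/n$, where $s'<s<s''$ are arbitrarily close to $s$. ∎

## II. Traces and non-backtracking cycles

A *cycle* is a sequence $\gamma=(x_0,\dots,x_{L-1})$, indexed modulo $L=|\gamma|$, with $x_{i+1}\ne x_i$ and $x_{i+2}\ne x_i$ for all $i$. Put

$$H_\gamma=\prod_iH_{x_ix_{i+1}},\qquad \zeta_\gamma=\prod_i\zeta_{x_ix_{i+1}},\qquad u(\gamma)=\sum_iu_{x_i}.$$

Let $c_m(\gamma)$ be the coefficient of $(z+1)^{-m}$ in $\zeta_\gamma$. It vanishes for $m<|\gamma|$. The version of the identity of [16] that we need is

$${\rm Tr}(H+I)^m=\sum_yc_m(y,y)+\sum_\gamma\frac m{|\gamma|}H_\gamma\,c_m(\gamma).\tag{S9}$$

To prove it, note that closed walks with a closed lift give the first sum. Repeat any other closed walk periodically. Its lift moves along a line of the tree, advancing by some $L\ge3$ edges per period. Mark the last crossing of each edge of this line, so that there are $L$ marked steps per period. By cyclic rotation, the total weight of these walks is $m/L$ times the weight of those that begin with a marked step. The latter are exactly the walks made of the steps $x_i\to x_{i+1}$ of a cycle, each followed by a closed tree walk at $x_{i+1}$ that avoids $x_i$. This proves (S9).

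Let $\Lambda=\lambda_++1$, $M=\Lambda n^2$ and $\tilde\lambda_j=(\lambda_j+1)/\Lambda$. Fix $\tau\le1/8$ and a continuous $\varphi\ge0$ with compact support in $(0,\tau)$. We study

$$\mathcal Y_\varphi=\frac1{2M}\sum_{m\ {\rm even}}\varphi\Big(\frac mM\Big)\sum_j(1+\tilde\lambda_j)^2\tilde\lambda_j^m=\frac1M\sum_m\varphi_N\Big(\frac mM\Big)\frac{{\rm Tr}(H+I)^m}{\Lambda^m}.\tag{S10}$$

Here $\varphi_N$ is obtained by expanding $(1+\tilde\lambda_j)^2$. It is nonnegative, it is supported in a fixed compact subset of $(0,\tau)$, and $\varphi_N-\varphi\to0$ uniformly on the grid.

Introduce the measures

$$\mu_0=\frac1M\sum_{m,y}\Lambda^{-m}c_m(y,y)\,\delta_{m/M},\qquad \mu_\gamma=e^{-u(\gamma)}\sum_m\Lambda^{-m}c_m(\gamma)\,\delta_{m/M},$$

which are positive on $\Omega$. By (S9),

$$\mathcal Y_\varphi=\int\varphi_N\,d\mu_0+Z_\varphi,\qquad Z_\varphi=\frac1n\sum_\gamma H_\gamma e^{u(\gamma)}w_\gamma,\qquad w_\gamma=\frac n{|\gamma|}\int t\varphi_N(t)\,\mu_\gamma(dt).\tag{S11}$$

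**Lemma 2.** *Uniformly on $\Omega$, $\int\varphi_N\,d\mu_0\to\int\varphi(t)(4\pi t^3)^{-1/2}dt$. The weight $w_\gamma$ vanishes for $|\gamma|>4\tau n^2$, and*

$$0\le w_\gamma\le C_{\varphi,\tau}\,e^{-|\gamma|^2/(32\tau n^2)}.\tag{S12}$$

*For each $K$, uniformly for $n/K\le|\gamma|\le Kn$,*

$$w_\gamma=w_\varphi(|\gamma|/n)+o(1),\qquad w_\varphi(l)=\int\varphi(t)\frac{e^{-l^2/4t}}{\sqrt{4\pi t}}\,dt .\tag{S13}$$

*Proof.* Let $z_s=\Lambda e^{s/M}-1$. Then $z_s\ge\lambda_++s/n^2$, and (S1) applies to $z_s$ for fixed $s$. The Laplace transform of $\mu_0$ is

$$n^{-2}e^{s/M}\sum_y\zeta_{yy}(z_s)=n^{-2}\sum_ye^{u_y}-\sqrt s+o(1).$$

So the transform of $(1-e^{-t})\mu_0$ tends to $\sqrt{s+1}-\sqrt s$, which is the transform of $(1-e^{-t})(4\pi t^3)^{-1/2}dt$.

The transform of $\mu_\gamma$ is $e^{-u(\gamma)}\zeta_\gamma(z_s)$. If $|\gamma|/n\to l>0$, it tends to $e^{-l\sqrt s}$, the transform of $l(4\pi t^3)^{-1/2}e^{-l^2/4t}dt$. Both limits in the lemma follow from the continuity theorem for Laplace transforms. They are uniform, because the argument applies to every sequence of cycles and of configurations in $\Omega$.

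For $|\gamma|\le n$, use $t\varphi_N(t)\le C_\varphi(e^{-t}-e^{-4t})$. By (S1), $\int(e^{-t}-e^{-4t})d\mu_\gamma\le3|\gamma|/n$, so $w_\gamma$ is bounded. For $|\gamma|>\tau M$, and so for $|\gamma|>4\tau n^2$, we have $w_\gamma=0$.

In the remaining range, take $r=|\gamma|/(8\tau n^2)\in[1/n,1]$ and $s=2r^2n^2$. Then (S2) gives $w_\gamma\le C_\varphi e^{s\tau-r|\gamma|/2}$, which is (S12). ∎

## III. Higher order moments

**Proposition 3.** *For each $k$ there is $\tau_k>0$, depending only on $k$ and $C_0$, with the following property. If $\varphi_1,\dots,\varphi_k\ge0$ are continuous with compact support in $(0,\tau_k)$, then $\mathbb E[1_\Omega\prod_i\mathcal Y_{\varphi_i}]$ has a finite limit that depends only on $b$ and the $\varphi_i$.*

Given $A$ and $d$, the phases are independent and uniform. A tuple $\Gamma=(\gamma_1,\dots,\gamma_k)$ survives the phase average only if it is *balanced*: each edge $e$ is crossed the same number $r_e$ of times in both directions. In that case

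$$H_\Gamma:=\prod_iH_{\gamma_i}=\prod_eA_e^{r_e}\ge0 .$$

On $\Omega$, the conditional expectation of any product of the $Z_{\varphi_i}$ is therefore nonnegative. By (S11) and Lemma 2, and taking $\tau_k$ decreasing in $k$, it is enough to treat $\mathbb E[1_\Omega\prod_{i\le k}Z_{\varphi_i}]$.

Put $L=\sum_i|\gamma_i|$, $u(\Gamma)=\sum_iu(\gamma_i)$ and $W(\Gamma)=\mathbb E[H_\Gamma e^{u(\Gamma)}]$. By (S12), the moment is bounded term by term by a constant times

$$\Sigma_k=n^{-k}\sum_{\Gamma\ {\rm balanced},\ L\le4k\tau n^2}W(\Gamma)\,e^{-L^2/(32k\tau n^2)} .\tag{S14}$$

We first bound $\Sigma_k$ for small $\tau$. In this part, $C$ depends only on $k$ and $C_0$, and not on $\tau$.

### Average over the moduli

Let $\nu_x$ be the number of visits of $\Gamma$ to $x$. Then

$$u(\Gamma)=\sum_x\nu_xd_x+\sum_{x<y}(\nu_x+\nu_y)X_{xy},$$

so $W(\Gamma)$ factorizes over the entries.

For $e=\{x,y\}$ with $S_e>0$, put $\alpha_e=(\nu_x+\nu_y)S_e$ and $Y=A_e/S_e$. Note that $\alpha_e\le C\tau$. For small $\tau$, (A) implies that $\mathbb E[Y^re^{\alpha_e(Y-1)}]$

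- lies in $[1,e^{C\alpha_e^2}]$ if $r=0$;
- lies in $[e^{-\alpha_e},e^{C\alpha_e}]$ if $r=1$;
- is at most $C^rr!$ if $r\ge2$.

Also $1\le\mathbb Ee^{\nu_xd_x}\le e^{C\nu_x^2/n^2}$. At most $\nu_x$ of the edges used by $\Gamma$ meet at $x$. Hence $\sum_e\alpha_e^2+\sum_{r_e\ge1}\alpha_e\le Cn^{-2}\sum_x\nu_x^2$. Using $\sum_x\nu_x^2\le L^2$ and (B), we get

$$W(\Gamma)\le Ce^{CL^2/n^2}\prod_eQ_e^{r_e}\prod_{r_e\ge2}C^{r_e}r_e! .\tag{S15}$$

If all $r_e\le1$, all $\nu_x\le3$ and $L=O(n)$, the same bounds give

$$W(\Gamma)=(1+o(1))\prod_eQ_e^{r_e}.\tag{S16}$$

### Reduction to diagrams

A *pairing* of $\Gamma$ matches every step with an opposite step on the same edge. There are $\prod_er_e!$ pairings. View each cycle as a polygon with a root corner, and glue the paired sides. This gives an oriented map, possibly disconnected, whose vertices are labelled by sites.

Let $\chi$ be the number of edges of the map minus its number of vertices. All degrees are at least two, because cycles do not backtrack. Thus $\chi\ge0$, and at most $3\sum(\deg-2)=6\chi$ corners lie at vertices of degree at least three.

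Choose the pairing uniformly, and consider a step on an edge with $r_e\ge2$. The corner after this step lies at a vertex of degree two only if the partner of the step immediately follows the partner of the next step. The next step uses a different edge, so the two partners are independent. This event therefore has probability at most $1/2$.

There are $2\sum_{r_e\ge2}r_e$ such steps, so the mean of $6\chi$ is at least $\sum_{r_e\ge2}r_e$. By Jensen's inequality,

$$\prod_{r_e\ge2}C^{r_e}r_e!\le\sum_{\rm pairings}C^{6\chi}.\tag{S17}$$

Erase the vertices of degree two that contain no root. The result is a *diagram* $D$, again a gluing of $k$ rooted polygons, with $\mathsf v$ vertices and $\mathsf e=\mathsf v+\chi$ edges. The tuple and its pairing are determined by $D$, by the lengths $\ell_e\ge1$ of its edges, and by the labels of the subdivided diagram. The total length is $|\ell|=L/2$.

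The *defect* of a vertex of $D$ is its degree, plus its number of roots, minus three. It is nonnegative. If $\Delta$ is the total defect, then

$$\mathsf v=2\chi+k-\Delta,\qquad \mathsf e=3\chi+k-\Delta .\tag{S18}$$

A vertex of defect zero has degree three and no root, or degree two and one root. It carries no loop. Indeed, a loop would bound a one-sided face in the first case and two such faces in the second, and the only corner of such a face is a root. A vertex of positive defect has degree at most four times its defect. So at most $4\Delta$ edges are loops or touch a vertex of degree greater than three.

The number of diagrams with a given $\chi$ is at most

$$C^{\chi+1}(\chi+1)^\chi .\tag{S19}$$

To see this, fix polygons with $j_1,\dots,j_k$ sides, where $\sum j_i=2\mathsf e$. Let $\mathsf G$ be an $\mathsf e\times\mathsf e$ GUE matrix with unit variances. Wick's formula and the standard bound on $\|\mathsf G\|$ give

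$$\sum_{\rm gluings}\mathsf e^{\mathsf v}=\mathbb E\prod_i{\rm Tr}\,\mathsf G^{j_i}\le\mathsf e^k\,\mathbb E\|\mathsf G\|^{2\mathsf e}\le\mathsf e^k(C\mathsf e)^{\mathsf e}.$$

So at most $C^{\mathsf e}\mathsf e^{k+\chi}$ gluings have $\mathsf v=\mathsf e-\chi$. Summing over the $j_i$ and over $\mathsf e\le3\chi+k$ gives (S19).

### Bound on a diagram

For given $\chi$, set $\sigma=n^{-1}\sqrt{(\chi+1)/\tau}$. Since $\chi+1\le|\ell|\le2k\tau n^2$, we have $1/n\le\sigma\le\sqrt{2k}$. For small $\tau$, the product of the exponentials in (S14) and (S15) is at most

$$e^{-|\ell|^2/(16k\tau n^2)}\le e^{4k(\chi+1)}e^{-\sigma|\ell|}.$$

We now sum freely over lengths and labels. By (S17), the contribution of $D$ to the bound on $\Sigma_k$ is at most $C^{\chi+1}I(D)$, where

$$I(D)=n^{-k}\sum_{x}\prod_{e}R_{x(e^-)\,x(e^+)},\qquad R=\sum_{\ell\ge1}e^{-\sigma\ell}Q^\ell .$$

Here $x$ runs over the labellings of the vertices of $D$, and $e^\pm$ are the ends of the edge $e$.

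Put $\mathsf L=\log(3+1/\sigma)$. By (4), the rows of $Q^\ell$ have $\ell^j$ norm at most $[C_0n^{-2}(1/n+1/\ell)]^{1-1/j}$. Summing over $\ell$ and using $\sigma\ge1/n$ gives

$$R_{xy}\le C\mathsf Ln^{-2},\qquad \sum_yR_{xy}^j\le C\sigma^{-1}n^{-2(j-1)}\quad(j=1,2,3).\tag{S20}$$

Let $D$ have $c\le k$ components. Order its vertices so that each one, except the first of each component, has an earlier neighbour. Bound each loop by $\max R$, and sum out the labels from last to first.

Consider a vertex joined to earlier vertices by $j\ge1$ edges. If $j\le3$, it contributes at most $C\sigma^{-1}n^{-2(j-1)}$, by Hölder's inequality. If $j\ge4$, it contributes at most $\sigma^{-1}(C\mathsf Ln^{-2})^{j-1}$. With (S18) and $n\sigma\ge1$, this yields

$$I(D)\le C^{\chi+1}n^{-k}N^c\sigma^{c-\mathsf v}n^{-2(\chi+c)}\mathsf L^{4\Delta}\le C^{\chi+1}\Big(\frac\tau{\chi+1}\Big)^\chi(\sigma\mathsf L^4)^\Delta .\tag{S21}$$

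Now $\sigma\mathsf L^4\le C$ and $\Delta\le2\chi+k$. By (S19), all diagrams with a given $\chi$ contribute at most $C(C\tau)^\chi$. Fix $\tau=\tau_k$ so small that $C\tau_k\le1/2$. The series is then dominated by a geometric one, uniformly in $N$, and

$$\Sigma_k\le C.\tag{S22}$$

### Asymptotic limit at the edge

Call $\Gamma$ *$K$-regular* if it has a pairing for which $\chi\le K$, $\Delta=0$, every $\ell_e$ lies in $[n/K,Kn]$, and all labels of the subdivided diagram are distinct.

We claim that the other tuples contribute nothing to $\Sigma_k$ when $N\to\infty$ and then $K\to\infty$. By the geometric domination, it is enough to consider a fixed diagram.

1. If $\Delta>0$, then (S21) tends to zero, because $\sigma\mathsf L^4\to0$.
2. Let $\Delta=0$ and restrict one length to lie outside $[n/K,Kn]$. The bounds on the $\ell^1$, $\ell^2$ and $\ell^3$ row norms for that edge improve by a factor $O(K^{-1/3})$. So does (S21).
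3. Let $\Delta=0$, let all $\ell_e\le Kn$, and suppose that two labels coincide. Retain these two vertices and identify them. We obtain one of finitely many graphs, with at most $\mathsf e+2$ edges, and with $\chi+1$ more edges than vertices. By (4), $\sum_{\ell\le Kn}(Q^\ell)_{xy}\le C_Kn\log n/N$. The contribution is therefore
$$O\big(n^{-k}N^{-\chi-1}(n\log n)^{\mathsf e+2}\big)=O\big(n^{-1}(\log n)^{\mathsf e+2}\big).$$

This proves the claim.

For regular tuples, we may replace $w_{\gamma_i}$ by $w_{\varphi_i}(|\gamma_i|/n)$, by (S13) and (S22). We may then drop $1_\Omega$. Indeed, the nonnegative variable $n^{-k}\sum_{\rm regular}H_\Gamma e^{u(\Gamma)}$ has a bounded second moment, by (S22) for $2k$ cycles of total length $O(n)$, and $\Pr(\Omega^c)\to0$.

A subdivided diagram with $\Delta=0$ and all $\ell_e\ge2$ is a simple graph. Each injective labelling of it therefore gives a balanced tuple of cycles with $r_e\le1$, $\nu_x\le3$ and a unique pairing. We apply (S16), and restore the non-injective labellings at a cost $o(1)$, by item 3.

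Since $n^{-k}N^{\mathsf v-\mathsf e}=n^{-\mathsf e}$, the limit in (4) turns the remaining sums into Riemann sums. Letting $N\to\infty$ and then $K\to\infty$, we obtain

$$\lim_{N\to\infty}\mathbb E\Big[1_\Omega\prod_iZ_{\varphi_i}\Big]=\sum_{D:\,\Delta=0}\ \int_{(0,\infty)^{\mathsf e}}dl\int_{[0,2\pi]^{\mathsf v}}\frac{d\theta}{(2\pi)^{\mathsf v}}\prod_{i=1}^kw_{\varphi_i}(l^{(i)})\prod_eP_{\exp(-bl_e)}(\theta_{e^+}-\theta_{e^-}),$$

where $l^{(i)}$ is the perimeter of the $i$-th face. The right side is finite by (S22), and it depends only on $b$ and the $\varphi_i$. ∎

## IV. Free fermions as a band matrix

This section does not use the Theorem. We recall why (3) holds [8], and then check (A)–(C) for typical angles.

By the Cauchy-Binet and Mehler formulas, the canonical density of the positions is proportional to

$$\exp\Big(-\frac{1+q^2}{1-q^2}\sum_ix_i^2\Big)\det\Big[\exp\frac{2qx_ix_j}{1-q^2}\Big].$$

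By the Harish-Chandra-Itzykson-Zuber formula, this is the eigenvalue density of a Hermitian matrix $\mathsf M$ with density proportional to

$$\int_{U(N)}dU\,\exp\Big(-\frac{{\rm Tr}(\mathsf M-qU\mathsf MU^*)^2}{1-q^2}\Big).$$

In a basis where $U={\rm diag}(e^{i\theta_x})$, the exponent is $-\sum_{x,y}|\mathsf M_{xy}|^2/P_q(\theta_x-\theta_y)$. Weyl's integration formula and the Gaussian normalization then give (3), with $H=\sqrt{2/N}\,\mathsf M$.

Assume that $-n\log q\to b\in(0,\infty]$, so that $1-q\ge c/n$. List the angles in increasing order in $[0,2\pi)$, and set

$$p_m=\sum_xe^{-im\theta_x},\qquad \Phi(\theta)=\frac1N\sum_{m\ne0}\frac{q^{|m|}}{1-q^{|m|}}\,p_me^{im\theta}.$$

Call the angles *good* if

$$\max_x\Big|\theta_x-\frac{2\pi x}N\Big|\le n^{-12/5},\qquad\|\Phi\|_\infty\le n^{-7/5},\qquad\|\Phi'\|_\infty\le n^{-2/5}.\tag{S23}$$

**Lemma 4.** *The angles are good with probability tending to one. Given good angles, $H$ satisfies (A)–(C) with $\lambda_+=2$ and $\epsilon=1/4$, uniformly in the angles.*

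*Proof.* Put $z_x=e^{i\theta_x}$. By Cauchy's determinant and the Cauchy-Binet formula,

$$p(\theta)\propto\det\Big[\frac1{1-qz_x\bar z_y}\Big]=\sum_{\mathcal I}q^{\sum_{j\in\mathcal I}j}\,\big|\det(z_x^j)_{x\le N,\,j\in\mathcal I}\big|^2,$$

where $\mathcal I$ runs over the $N$-element subsets of $\{0,1,2,\dots\}$.

Given $\mathcal I$, the angles form a determinantal process with a projection kernel and constant density. A linear statistic with Fourier coefficients $\hat g_m$ has conditional variance $\sum_{m\ne0}|\hat g_m|^2\mathcal N_{|m|}$, where

$$\mathcal N_m=\#\{j\in\mathcal I:\ j+m\notin\mathcal I\}\le N .$$

The number $\mathcal N_m$ counts the allowed moves of one element of $\mathcal I$ up by $m$. At least $\mathcal N_m-m$ moves down by $m$ are allowed. Each up move multiplies the weight by $q^m$ and is the reverse of a down move. Hence $\mathbb E\mathcal N_m-m\le q^m\mathbb E\mathcal N_m$, which gives

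$$\mathbb E|p_m|^2=\mathbb E\mathcal N_m\le\frac m{1-q^m}\le m+Cn .$$

It follows that $\mathbb E\|\Phi\|_\infty\le Cn^{-3/2}\log n$ and $\mathbb E\|\Phi'\|_\infty\le Cn^{-1/2}$. Markov's inequality gives the last two bounds in (S23).

Given $\mathcal I$, the number of angles in an arc is a sum of independent Bernoulli variables [18, Theorem 7]. Its variance is at most $\sum_{m\ge1}\mathcal N_m/m^2$. This sum has mean $O(n)$, so it is at most $n\log n$ with probability tending to one. Apply Bernstein's inequality to the $N$ arcs $[0,2\pi x/N]$. With probability tending to one, each count differs from $x$ by at most $\sqrt n\log^2n$. This gives the first bound in (S23).

Now fix good angles. Condition (A) holds, and $\kappa_x=0$. Let $Q$ be the stochastic matrix proportional to $P_q(2\pi(x-y)/N)$. It satisfies (4), as shown in the proof of Corollary 2. Since $|(\log P_q)'|\le Cn$, we have $S_{xy}/Q_{xy}=1+O(n^{-7/5})$. This is (B).

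For (C), take $\phi_x=\Phi(\theta_x)$. With convolution taken for the measure $d\theta/2\pi$, the definition of $\Phi$ gives

$$\sum_yS_{xy}=1+\phi_x-(P_q*\Phi)(\theta_x).$$

The function $P_q(\theta_x-\cdot)\Phi$ has total variation at most $C(n\|\Phi\|_\infty+\|\Phi'\|_\infty)$. The empirical distribution function of the angles is within $Cn^{-12/5}$ of the uniform one. Integration by parts therefore gives

$$\sum_yS_{xy}\phi_y=(P_q*\Phi)(\theta_x)+O(n^{-14/5}).$$

Adding the last two displays proves (5) with $\lambda_+=2$. ∎

## V. Limiting point process and kernel

### The limit depends only on $b$

Define

$$\Xi_N=\sum_{j:\tilde\lambda_j\ne0}\tfrac14(1+\tilde\lambda_j)^2\,\delta_{M\log|\tilde\lambda_j|},\qquad \mathcal L_N(t_1,\dots,t_k)=\mathbb E\Big[1_\Omega\prod_{i}\int e^{t_ia}\,\Xi_N(da)\Big].$$

The function $\mathcal L_N$ is nonnegative and convex. By (S10), the moments in Proposition 3 are Riemann sums of $\mathcal L_N\prod_i\varphi_i(t_i)$, with mesh $2/M$.

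At a grid point, $\mathcal L_N$ is at most its average over a cube of grid points centred there. So the $\mathcal L_N$ are locally bounded on $(0,\tau_k)^k$, uniformly in $N$. By convexity they are also locally equicontinuous. Proposition 3 then shows that they converge locally uniformly, to a function that depends only on $b$.

By the continuity theorem for Laplace transforms, the measures $\mathbb E[1_\Omega\Xi_N^{\otimes k}]$ converge vaguely. Their limit is determined by its transform on any open set, so it too depends only on $b$.

Let $\Pi_N=\sum_j\delta_{n^2(\lambda_j-\lambda_+)}$, and let $g$ be continuous with compact support. Negative $\tilde\lambda_j$ contribute $O(N/M^2)=o(1)$ to $\Xi_N(g)$. For the positive ones that contribute, the weight is $1+o(1)$, and $M\log\tilde\lambda_j=n^2(\lambda_j-\lambda_+)+o(1)$. Hence, for every $k$,

$$\mathbb E\big[1_\Omega\,\Pi_N(g)^k\big]\to\mathfrak m_k(b,g),\tag{S24}$$

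with the same finite limit for all ensembles that satisfy (A)–(C) with this $b$.

The case $k=1$ and Markov's inequality also give, for a fixed $t\in(0,\tau_1)$ and all $a>0$,

$$\limsup_N\Pr\big(n^2(\lambda_1-\lambda_+)>a\big)\le Ce^{-ta}.\tag{S25}$$

### Identification of the kernel

Let $\Pi$ be the determinantal process with kernel $K_b$. We show that $\mathfrak m_k(b,g)=\mathbb E\,\Pi(g)^k$.

For $b=\infty$, take the GUE, which satisfies (A)–(C) with $Q_{xy}=1/N$. There $\Pi_N(g)$ converges in law to $\Pi(g)$ [1]. All moments in (S24) are bounded, so they converge to those of $\Pi(g)$.

For $b<\infty$, take $q=e^{-b/n}$ and occupy the oscillator levels $j\ge0$ independently, with probabilities $1/(1+e^{-b\omega_j})$, where $\omega_j=(N-j)/n$. Let $\Psi_j$ be the oscillator eigenfunctions, normalized in the variable $s=\sqrt{2n}\,(x-\sqrt{2N})$. The positions form a determinantal process with kernel [3, Theorem 1.5]

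$$\sum_j\frac{\Psi_j(s)\Psi_j(s')}{1+e^{-b\omega_j}} .\tag{S26}$$

This kernel tends to $K_b$ [2, 3], as we now check in our normalization. Mehler's formula gives, for $t>0$ and locally uniformly in $s,s'$,

$$\sum_je^{t\omega_j}\Psi_j(s)\Psi_j(s')\to\frac{e^{t^3/12-t(s+s')/2-(s-s')^2/4t}}{\sqrt{4\pi t}}=\int e^{t\omega}{\rm Ai}(s+\omega){\rm Ai}(s'+\omega)\,d\omega .$$

The last equality is [3, Eq. (2.1)]. Apply the continuity theorem to the positive measures $\sum_j(\Psi_j(s)\pm\Psi_j(s'))^2\delta_{\omega_j}$. The Fermi factor is $e^{b\omega}$ times a bounded continuous function, so (S26) tends to $K_b$ locally uniformly. The grand canonical process thus converges in law to $\Pi$.

Its particle number $N'$ has mean $N+O(1)$ and variance $O(n)$. So $|N'-N|\le n^{3/4}$ with probability tending to one. On this event, the edge scalings for $N'$ and $N$ differ by an affine map that tends to the identity.

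Given $N'$, the gas is canonical, and is represented by (3) in size $N'$. By Lemma 4, (S24) holds for every sequence of such $N'$ and of good angles. It therefore holds uniformly in them, and may be averaged.

We have thus found events of probability tending to one on which $\Pi_{N'}(g)$ has limiting moments $\mathfrak m_k(b,g)$. Since $\Pi_{N'}(g)$ converges in law to $\Pi(g)$, uniform integrability gives $\mathfrak m_k(b,g)=\mathbb E\,\Pi(g)^k$.

### End of the proof

The number of points of $\Pi$ in a compact set is a sum of independent Bernoulli variables with finite mean. Hence $\Pi(g)$ has exponential moments and is determined by its moments.

By (S24), $\Pi_N(g)$ converges in law to $\Pi(g)$ for every $g$ and every ensemble satisfying (A)–(C). So $\Pi_N\to\Pi$ in law for the vague topology. By (S25), the numbers of points in any finite family of half-lines $(s_i,\infty)$ also converge jointly. This is the convergence of the $j$ largest points, and (6) follows from (2). The Theorem is proved, and Corollary 1 follows from it and Lemma 4. ∎
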